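# Beyond the Tangent: Asymptotically Optimal Schedules for First-Order Diffusion Solvers on Bounded-Plus-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a diffusion sampler depends on its sampling schedule, the list of noise levels at which it calls the denoiser. Sabour, Fidler and Kreis (2024) found the schedule that minimizes the output KL divergence of DDIM for isotropic Gaussian data. For other data they minimized an upper bound instead. We solve the original problem, asymptotically in the number of steps $n$, for all nonconstant data that are the sum of a bounded vector and an independent, possibly degenerate, Gaussian. We assume an exact denoiser, exact initialization and a fixed range of positive noise levels. The solver may be any member of a first-order family containing DDIM and Stochastic DDIM. The least error over all schedules is $(1+o(1))\ell^4/(8n^2)$, where $\ell>0$ is the value of a concave program. Optimal schedules are asymptotically uniform in a clock determined by that program, which is the arctangent in the known case. For arbitrary data, without smoothness or moment assumptions, the same formula gives the optimal constant among schedules whose squared logarithmic steps sum to $O(1/n)$.

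## 1 Introduction

Diffusion models turn noise into data by integrating a differential equation whose drift involves a denoiser. Calls to the denoiser dominate the cost. Once a solver and a budget of $n$ calls are fixed, what remains is to choose the noise levels $t_{\min}=t_0\le\dots\le t_n=t_{\max}$.

Sabour et al. (2024) asked which choice minimizes the KL divergence between the exact output and the numerical one. Their Theorem 3.1 gives the answer for DDIM with data $\mathcal N(0,c^2I)$: the angles $\arctan(t_i/c)$ should be equally spaced. For general data they use a Girsanov upper bound, the KLUB. This bound requires a stochastic solver, and they show that its minimizer need not minimize the output error. Later analyses of the output error optimize over schedules for Gaussian data or small perturbations of it (Sun et al., 2026; Hurault et al., 2026).

Non-Gaussian data raise two difficulties. Errors made at different noise levels can be correlated with either sign, so the cost of a schedule is not a sum of costs of its steps. Moreover, a small-step expansion says nothing about schedules with a few long steps, whose errors might cancel those of the other steps.

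We treat the first difficulty by representing the error made at each noise level as a vector in a Hilbert space. For the second, we show that the errors of all steps, long or short, add up in a suitably averaged part of the tail. Throughout, the denoiser and the initialization are exact and the noise range is fixed.

**Contributions.** *(i)* For nonconstant bounded-plus-Gaussian data, we determine the asymptotically optimal schedule and its error constant among all schedules, for deterministic and stochastic first-order solvers. *(ii)* For the same data, we prove that no schedule can cancel the leading error. *(iii)* For every data distribution, we express the output KL as a quadratic form plus a remainder whose bound does not depend on the data. This gives the optimal constant among schedules whose squared logarithmic steps sum to $O(1/n)$. *(iv)* We show that the KLUB minimizer can lose an arbitrarily large factor for Stochastic DDIM, already on Gaussian data.

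## 2 Background

**Forward process.** Let $X\sim p_{\rm data}$ in $\mathbb R^d$ and $Z\sim\mathcal N(0,I)$ be independent. Write $p_t$ for the law of $X+tZ$ and $D(x,t)=\mathbb E[X\mid X+tZ=x]$. Fix $0<t_{\min}<t_{\max}<\infty$. We use the variable $s=\log t\in[a,b]$ and put $\Lambda=b-a$. The rescaled variable $Y_s=e^{-s}X+Z$ has density $\pi_s$.

Brackets $\langle\cdot\rangle$ denote expectation given $Y_s=y$. Define
$$\varepsilon=\langle Z\rangle=-\nabla\log\pi_s(y),\qquad w=Z-\varepsilon,\qquad A=\langle ww^\top\rangle,\qquad m=y-\varepsilon .$$
Then $m=D(ty,t)/t$ and $\nabla m=A\succeq0$.

**Backward process and sampling.** Fix $\lambda\ge0$ and put $\gamma=1+\lambda^2$. The process
$$dV_s=-(m+\lambda^2\varepsilon)(s,V_s)\,ds+\sqrt2\,\lambda\,dW_s,\qquad V_a\sim\pi_a, \tag{1}$$
has marginals $\pi_s$. Its time reversal is the exact sampler, which is the probability flow ODE when $\lambda=0$.

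Freezing $D$ during each step gives the solvers of Sabour et al. (2024, App. A.3). They start from $x_n\sim p_{t_{\max}}$ and, with $r_i=t_{i-1}/t_i$ and independent standard Gaussians $z_i$, set
$$x_{i-1}=r_i^{\gamma}x_i+(1-r_i^{\gamma})D(x_i,t_i)+t_{i-1}\sqrt{1-r_i^{2\lambda^2}}\;z_i. \tag{2}$$
This is DDIM for $\lambda=0$ and Stochastic DDIM for $\lambda=1$. For a schedule $\mathbf t$ with $s_i=\log t_i$, let
$$\mathcal E(\mathbf t)=D_{\rm KL}\big(p_{t_{\min}}\,\|\,\mathrm{Law}(x_0)\big),\qquad h_i=s_i-s_{i-1},\qquad \bar h=\max_ih_i,\qquad S=\sum_ih_i^2 .$$
Note that $\Lambda^2/n\le S\le\Lambda\bar h$ and $\bar h\le\sqrt S$.

## 3 Optimizing Schedules Beyond Gaussian Data

Sec. 3.1 describes the optimal schedule. Sec. 3.2 gives the two error estimates behind it, and Sec. 3.3 derives an objective for finite $n$.

### 3.1 The Optimal Schedule

To leading order, a step of length $h$ at level $s$ lowers the log-density by $\gamma^2h^2G/2$, where
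$$G(s,y)=\operatorname{Var}(Z\cdot w\mid Y_s=y)-\operatorname{tr}A-\operatorname{tr}A^2 .$$
The part of this defect that is visible in the output is
$$H_s=\gamma^2\,\mathbb E\,[\,G(s,V_s)\mid V_a\,]\in L^2(\pi_a).$$
For $f\in L^2(\pi_a)$ put $g_f(s)=\mathbb E[fH_s]$, and consider the concave program
$$\ell=\sup\Big\{\int_a^b\sqrt{g_f(s)}\,ds\ :\ \|f\|_2\le1,\ \ g_f\ge0\text{ on }[a,b]\Big\}. \tag{3}$$
If $\ell>0$, it has a unique maximizer $f^*$ (App. A.4). We then write $g=g_{f^*}$ and define the *clock*
$$\alpha(s)=\int_a^s\sqrt{g(s')}\,ds'.$$

Call the data **admissible** if $X$ is not almost surely constant and $X=X'+X''$, where $X'$ is bounded and $X''\sim\mathcal N(0,\Sigma)$ is independent of $X'$. Any $\Sigma\succeq0$ is allowed, including $\Sigma=0$. Apart from point masses, this covers all bounded data, all Gaussians, and all finite Gaussian mixtures with a common covariance.

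**Theorem 3.1** (Proof in App. A.4). *Let the data be admissible and let $\lambda\ge0$. Then $\ell>0$ and $g>0$ on $(a,b)$, and the following hold as $n\to\infty$.*

*(i) The infimum over all $n$-step schedules satisfies*
$$\inf_{\mathbf t}\mathcal E(\mathbf t)=(1+o(1))\,\frac{\ell^4}{8n^2}.$$

*(ii) Every sequence of schedules with $n^2\mathcal E\to\ell^4/8$ satisfies $\max_i|\alpha(s_i)-i\ell/n|\to0$.*

*(iii) There are $\beta_a,\beta_b\ge0$ with $\beta_ag(a)=\beta_bg(b)=0$ such that*
$$\ell^2f^*=\ell\int_a^b\frac{H_s}{\sqrt{g(s)}}\,ds+\beta_aH_a+\beta_bH_b. \tag{4}$$
*Reserve one step of length $\sqrt{\beta_a/n}$ at $a$ if $\beta_a>0$, do likewise at $b$, and space the remaining points equally in $\alpha$. These schedules satisfy $n^2\mathcal E\to\ell^4/8$.*

For isotropic Gaussian data and $\lambda=0$, the schedule in (iii) is the tangent schedule of Sabour et al. for every $n$ (Sec. 5). Their optimality statement is exact at finite $n$, while ours is asymptotic.

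All assumptions on the data can be dropped if the schedules are restricted.

**Theorem 3.2** (Proof in App. A.4). *Let $p_{\rm data}$ be any probability measure on $\mathbb R^d$ and let $\lambda\ge0$. Every sequence of $n$-step schedules with $S=O(1/n)$ has $\liminf n^2\mathcal E\ge\ell^4/8$. For each $\epsilon>0$, some such sequence has $\lim n^2\mathcal E\le\ell^4/8+\epsilon$.*

### 3.2 Analyzing the Output Error

Put $K(s,s')=\mathbb E[H_sH_{s'}]$ and
$$\mathcal J(\mathbf t)=\frac18\Big\|\sum_ih_i^2H_{s_i}\Big\|_2^2=\frac18\sum_{i,j}h_i^2h_j^2K(s_i,s_j).$$

**Theorem 3.3** (Proof in App. A.2). *There is a constant $C$, depending only on $d,\lambda,\Lambda$, such that for every data distribution and every schedule,*
$$\mathcal J(\mathbf t)\le CS^2,\qquad |\mathcal E(\mathbf t)-\mathcal J(\mathbf t)|\le C\,\bar h^{1/2}S^2 .$$
*For $\lambda=0$, the factor $\bar h^{1/2}$ can be replaced by $\bar h$.*

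This does not yet identify the optimum. The terms of $\mathcal J$ could cancel, and the remainder is not negligible when a step is long. The next theorem deals with both possibilities.

**Theorem 3.4** (Proof in App. A.3). *For admissible data and $\lambda\ge0$, there is $c_0>0$ such that $\mathcal E(\mathbf t)\ge c_0S^2$ for every $n$ and every $n$-step schedule. The constant depends only on the data, $\lambda$, $t_{\min}$ and $t_{\max}$.*

For admissible data, the error is therefore of order $S^2$, uniformly over all schedules.

### 3.3 Practical Considerations

Sabour et al. stop their optimization early because the KLUB and the output error have different minimizers. For $\mathcal J$, the loss from full minimization vanishes as $n$ grows.

**Corollary 3.5** (Proof in App. A.4). *For admissible data, any minimizer $\hat{\mathbf t}$ of $\mathcal J$ over $n$-step schedules satisfies $\mathcal E(\hat{\mathbf t})\le(1+O(n^{-1/4}))\inf_{\mathbf t}\mathcal E(\mathbf t)$. For $\lambda=0$ the factor is $1+O(n^{-1/2})$.*

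The kernel does not depend on $n$ or on the schedule. It equals $\gamma^4\,\mathbb E[G(s,V_s)G(s',V'_{s'})]$, where $V$ and $V'$ are conditionally independent runs of (1) from a common starting point. Pairing (4) with $H_s$ shows that if $K>0$ everywhere, then $g>0$ on $[a,b]$. In that case no steps are reserved, and
$$\ell\,g(s)=\int_a^bK(s,s')\,g(s')^{-1/2}\,ds'. \tag{5}$$

## 4 Related Work

Several works optimize the **output error for Gaussian data**. Sun et al. (2026) expand the KL error for anisotropic Gaussians and solve a relaxation in which each eigendirection has its own schedule. Becker et al. (2026) obtain minimax query complexity for Gaussians and upper bounds for strongly log-concave data. They also change the solver, so their faster rates are consistent with Theorem 3.4. Closest to us, Hurault et al. (2026) expand the weak error of sufficiently smooth reverse diffusions, keeping the signs of local errors. They then optimize parameters for Gaussians and, perturbatively, for Gaussian scale mixtures. Such expansions go back to Talay and Tubaro (1990). We add a KL expansion that is uniform over all data, and optimality among all schedules for a nonparametric class.

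For **general data**, schedules have been chosen by minimizing upper bounds (Sabour et al., 2024; Wainwright, 2026) or sums of local costs (Williams et al., 2024). The last of these also leads to equal spacing in a clock. Choosing a mesh from weighted local errors is classical for ODEs (see Moon et al., 2003). In (3) the weight is itself an unknown.

**Convergence bounds** of order $n^{-2}$ in KL, up to logarithms, are known for stochastic samplers on particular schedules (Jain and Zhang, 2025; Jiao et al., 2025). They track the dimension, which we do not, but they do not identify the optimal schedule or constant.

Our proofs use several ideas from this literature. Following a density ratio along trajectories up to a stopping time comes from Li et al. (2024). Jain and Zhang (2025) analyze a stochastic step as an ODE step followed by noising. The Girsanov comparison follows Chen et al. (2023). Brosse and Dalalyan (2026) prove a data-independent bound on the acceleration of the probability flow, and we derive a version of it for $\lambda=0$.

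## 5 Examples

**Isotropic Gaussians.** Let $X\sim\mathcal N(0,c^2I)$ and write $t=c\tan\vartheta$. Then $A=\cos^2\!\vartheta\,I$, the variable $\zeta_s=\sin\vartheta\,V_s$ is standard Gaussian, and
$$G=\sin^2\!\vartheta\cos^2\!\vartheta\,(|\zeta_s|^2-d).$$
By (1), $\zeta$ is an Ornstein–Uhlenbeck process with rate $\lambda^2\sin^2\!\vartheta$. Hence
$$H_s=k_c(s)(|\zeta_a|^2-d),\qquad k_c(s)=\gamma^2\sin^2\!\vartheta\cos^2\!\vartheta\,\Big(\frac{\cos\vartheta}{\cos\vartheta_{\min}}\Big)^{2\lambda^2}.$$
Thus $g=\sqrt{2d}\,k_c$. Since $d\vartheta=\sin\vartheta\cos\vartheta\,ds$, we get $d\alpha\propto(\cos\vartheta)^{\lambda^2}d\vartheta$ and
$$\inf_{\mathbf t}\mathcal E\sim\frac{\gamma^4d}{4n^2}\left(\int_{\vartheta_{\min}}^{\vartheta_{\max}}\Big(\frac{\cos\vartheta}{\cos\vartheta_{\min}}\Big)^{\lambda^2}d\vartheta\right)^4 .$$
So DDIM should space $\vartheta$ equally, and Stochastic DDIM should space $z=\sin\vartheta$ equally.

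**The cost of minimizing the KLUB.** The recurrence in Sabour et al. (2024, App. A.3) says that the KLUB minimizer spaces $\log z$ equally. For $\lambda=1$, Theorem 3.3 makes the error of either schedule asymptotically proportional to $\big(\sum_i(z(s_i)-z(s_{i-1}))^2\big)^2$. The ratio of the KLUB minimizer's error to the optimal error therefore tends to
$$\left(\frac{z_{\max}+z_{\min}}{2(z_{\max}-z_{\min})}\log\frac{z_{\max}}{z_{\min}}\right)^2 .$$
This is about $7.7$ for $(t_{\min},t_{\max},c)=(0.002,80,0.5)$, and it diverges as $t_{\min}\to0$.

**Anisotropic Gaussians.** The function $G$ is additive over independent coordinates. If the positive covariance eigenvalues are $c_j^2$, then $K(s,s')=2\sum_jk_{c_j}(s)k_{c_j}(s')>0$. The optimal common schedule is therefore uniform in a clock satisfying (5).

## 6 Conclusions and Future Work

For nonconstant bounded-plus-Gaussian data and the solvers (2), the program (3) determines the best schedule and its error as $n\to\infty$. We have not run experiments. Our constants are not quantified, so the results do not guarantee a gain at a given small budget. We do not know whether Theorem 3.4 holds for all nonconstant data, or whether the reserved steps in Theorem 3.1(iii) ever occur. Learned denoisers and higher-order solvers also remain to be treated.

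## A Theoretical Details

We write $\|\cdot\|_k$ for $L^k$ norms. In A.1 and A.2, constants depend only on $d,\lambda,\Lambda$ and $k$. Afterwards they may also depend on the data and on $a,b$. They never depend on the schedule.

We use three standard facts.

1. A weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it, is the marginal flow of a solution of the SDE (Trevisan, 2016).
2. A diffusion with deterministic scalar noise coefficient $\sigma>0$, densities $p$ and Markov drift $\mathbf b$ satisfying $\mathbb E\int|\mathbf b|^2<\infty$ has a time reversal with drift $-\mathbf b+\sigma^2\nabla\log p$ (Föllmer, 1985).
3. Suppose $d\xi=\theta\,ds+dW$, where $\theta$ is a nonanticipating functional of $\xi$ and $\int|\theta|^2<\infty$ almost surely. Then the law of $\xi$ is absolutely continuous with respect to Wiener measure, with log-likelihood $\int\theta\cdot dW+\frac12\int|\theta|^2ds$ (Liptser and Shiryaev, 2001, Ch. 7).

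The first two apply to $e^sV_s$ for any data, since its drift $(1-\lambda^2)e^s\varepsilon$ is smooth and $\mathbb E_{\pi_s}|\varepsilon|^2\le d$. Thus (1) has a unique solution, with marginals $\pi_s$. In reverse time its drift is $\gamma m-\lambda^2y$.

### A.1 Posterior Moments and a Single Step

Given $Y_s=y$, the law of $X$ is proportional to $e^{-|Z|^2/2}p_{\rm data}$, where $Z=y-e^{-s}X$. Hence the quantities
$$R=\big(1+\log\langle e^{|Z|^2/16}\rangle\big)^{1/2}\ \le\ \bar R=\big(1+\log\langle e^{|Z|^2/4}\rangle\big)^{1/2}$$
are finite. A *moment polynomial* is a fixed polynomial in finitely many posterior moments of $Z$. Examples are $G$ and the entries of $\varepsilon$ and $A$.

**Lemma A.1.**

*(a) If $u\ge1$ and a law of $Z$ satisfies $\mathbb Ee^{|Z|^2/16}\le e^{u^2}$, then $\mathbb E|Z|^k\le Cu^k$. In particular, each moment polynomial is bounded by a constant times a power of $R$.*

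*(b) $\|\bar R\|_{L^k(\pi_s)}\le C$.*

*(c) $R(s,y+\xi)\le C(\bar R(s,y)+|\xi|)$.*

*(d) Moment polynomials are preserved by $\partial_{y_j}$ and by the generator $\mathcal D=\partial_s-m\cdot\nabla+\lambda^2(\Delta-\varepsilon\cdot\nabla)$ of (1).*

*Proof.* Part (a) follows from Markov's inequality, and (b) from $\mathbb E_{\pi_s}e^{\bar R^2}=e\,2^{d/2}$. For (c), Jensen's inequality in the denominator gives
$$\langle e^{|Z|^2/16}\rangle_{y+\xi}=\frac{\langle e^{|Z+\xi|^2/16-\xi\cdot Z}\rangle_y}{\langle e^{-\xi\cdot Z}\rangle_y}\le\langle e^{|Z|^2/4}\rangle_y\,e^{3|\xi|^2+|\xi||\varepsilon|},$$
and $|\varepsilon|\le C\bar R$. For (d), note that $(\partial_s-m\cdot\nabla)Z=-w$ at fixed $X$. For a polynomial $P(Z)$ this gives
$$\nabla\langle P\rangle=\langle\nabla P\rangle-\langle Pw\rangle,\qquad(\partial_s-m\cdot\nabla)\langle P\rangle=-\langle w\cdot\nabla P\rangle+\operatorname{Cov}(P,Z\cdot w).\qquad\square$$

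It follows that $\Phi(s,V_s)$ has bounded moments of all orders for every moment polynomial $\Phi$. By Itô's formula,
$$\mathbb E[\Phi(s,V_s)\mid V_a]=\Phi(a,V_a)+\int_a^s\mathbb E[\mathcal D\Phi(s',V_{s'})\mid V_a]\,ds'.$$
Applying this repeatedly shows that $s\mapsto H_s$ is bounded and smooth in $L^2(\pi_a)$. In particular $\mathcal J\le CS^2$.

**Lemma A.2.** *Let $0\le\kappa\le e^{\gamma\Lambda}-1$, $s'=s-\log(1+\kappa)$ and $T(y)=y+\kappa m(s,y)$. Then $T$ is a diffeomorphism with a 1-Lipschitz inverse. It maps $e^{\rho}\pi_s$ to $\pi_{s'}$, where*
$$\rho=\log\det(I+\kappa A)+\log\langle e^{U}\rangle,\qquad U=-\kappa\,\varepsilon\cdot w-(\kappa+\kappa^2/2)|w|^2 .$$
*Moreover $|\rho-\kappa^2G/2|\le C\kappa^3R^6$, and $\|\rho\|_k\le C\kappa^2$ under both $\pi_s$ and $e^\rho\pi_s$.*

*Proof.* The map $T$ is a gradient with Jacobian $I+\kappa A\succeq I$, which gives the first claim. We have
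$$T(y)-e^{-s'}X=Z+\kappa w,\qquad U=\tfrac12\big(|Z|^2-|Z+\kappa w|^2\big). \tag{6}$$
So $\pi_{s'}(T(y))=\pi_s(y)\langle e^U\rangle$, and a change of variables gives the second claim.

At $\kappa=0$ we find $\rho=0$, $\partial_\kappa\rho=\operatorname{tr}A-\langle Z\cdot w\rangle=0$ and $\partial_\kappa^2\rho=G$. Next, $U\le\kappa|\varepsilon|^2/4$ and $\langle e^U\rangle\ge e^{-(\kappa+\kappa^2/2)\operatorname{tr}A}$. Tilting the posterior by $e^U$ therefore multiplies it by at most $e^{CR^2}$. By Lemma A.1(a), the tilted $k$-th moment of $|Z|$ is at most $CR^k$.

The third $\kappa$-derivative of $\log\langle e^U\rangle$ is the tilted third cumulant of $\partial_\kappa U$ plus three times its tilted covariance with $\partial_\kappa^2U$. It is thus $O(R^6)$. The third derivative of the log-determinant is bounded by $2(\operatorname{tr}A)^3$. Taylor's theorem proves the expansion.

It remains to bound the moments of $R$ under $e^\rho\pi_s$. Build $Y_s$ and $Y_{s'}$ from the same $(X,Z)$. Then $T^{-1}(Y_{s'})$ has law $e^\rho\pi_s$, and by (6) it lies within $\kappa|w|$ of $Y_s$. Apply Lemma A.1(b) and (c). $\square$

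### A.2 Expanding the KL Divergence

Let $T_i$ and $\rho_i$ correspond to $s=s_i$ and $\kappa_i=e^{\gamma h_i}-1$. In the variables $y_i=x_i/t_i$, the update (2) reads
$$y_{i-1}=e^{-\lambda^2h_i}\,T_i(y_i)+\sqrt{1-e^{-2\lambda^2h_i}}\;z_i. \tag{7}$$
The map $T_i$ sends $e^{\rho_i}\pi_{s_i}$ to $\pi_{s_i-\gamma h_i}$, and the subsequent noising sends this to $\pi_{s_{i-1}}$.

Let $\mathbb Q$ be the law of $(y_0,\dots,y_n)$ under the sampler, and let $q$ be its $y_0$-marginal. Define
$$L=\sum_i\rho_i(y_i),\qquad\bar L=\sum_i|\rho_i(y_i)|,\qquad\mathcal G=\{\bar L\le1\},\qquad\widetilde{\mathbb P}=e^L\mathbb Q .$$
By downward induction, $\exp(\sum_{j>i}\rho_j)\mathbb Q$ has $y_i$-marginal $\pi_{s_i}$. Thus $\widetilde{\mathbb P}$ is a probability measure under which $y_0\sim\pi_a$, and
$$q/\pi_a=\widetilde{\mathbb E}[e^{-L}\mid y_0]. \tag{8}$$

**Step 1: stopping.** We have
$$\bar L\wedge1\le\sum_i|\rho_i|\,\mathbf 1\Big\{\sum_{j>i}|\rho_j|\le1\Big\}.$$
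Restricted to the $i$-th event, $\mathbb Q$ has $y_i$-marginal at most $e\,\pi_{s_i}$. The displayed inequality also holds with $j<i$ in place of $j>i$. Restricted to that event, $\widetilde{\mathbb P}$ has $y_i$-marginal at most $e\cdot e^{\rho_i}\pi_{s_i}$. Lemma A.2 and Minkowski's inequality give
$$\|\bar L\wedge1\|_k\le CS\ \text{ under both }\mathbb Q\text{ and }\widetilde{\mathbb P},\qquad\mathbb Q(\mathcal G^c)+\widetilde{\mathbb P}(\mathcal G^c)\le CS^k. \tag{9}$$
In particular $\|\widetilde{\mathbb P}-\mathbb Q\|_{\rm TV}\le CS$.

**Step 2: identifying the leading term.** Put $\widetilde F=\widetilde{\mathbb E}[L\mathbf 1_{\mathcal G}\mid y_0]$ and $F=\frac12\sum_ih_i^2H_{s_i}$. Both are $O(S)$ in every $L^k(\pi_a)$, and $\mathcal J=\frac12\mathbb EF^2$. We claim that
$$|\mathbb E\widetilde F^2-\mathbb EF^2|\le C\bar h^{1/2}S^2,\qquad\|(\log(\pi_a/q))_+\|_{L^2(\pi_a)}\le C, \tag{10}$$
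with $\bar h$ in place of $\bar h^{1/2}$ if $\lambda=0$.

*Case $\lambda=0$.* Realize $\widetilde{\mathbb P}$ by $y_0=V_a$ and $y_i=T_i^{-1}(y_{i-1})$. Since $d(e^sV_s)=e^s\varepsilon\,ds$,
$$T_i(V_{s_i})-V_{s_{i-1}}=\int_{s_{i-1}}^{s_i}e^{s-s_{i-1}}\big(\varepsilon(s,V_s)-\varepsilon(s_i,V_{s_i})\big)\,ds .$$
This is $O(h_i^2)$ in $L^k$, because $\mathcal D\varepsilon$ is a moment polynomial. Each $T_i^{-1}$ is 1-Lipschitz, so $\|y_i-V_{s_i}\|_k\le CS$.

By Lemma A.1(c), the supremum of $R(s_i,\cdot)$ over the segment from $V_{s_i}$ to $y_i$ has bounded moments. The same therefore holds for $|\nabla G|$. Lemma A.2 now gives
$$\|\rho_i(y_i)-\tfrac12h_i^2G(s_i,V_{s_i})\|_k\le Ch_i^2(h_i+S).$$
Summing, we get $\|L-F\|_2\le C\bar hS$ and $\|\bar L\|_k\le CS$. Also $\|\widetilde F-L\|_2\le\|\bar L^2\|_2\le CS^2$, and $\log(\pi_a/q)=L$. This proves (10).

*Case $\lambda>0$.* Let $\mathbb P$ be the law of $(V_{s_i})_i$. The sampler arises from the reverse-time SDE by replacing $m(s,V_s)$ with $e^{s_i-s}m(s_i,V_{s_i})$ on the $i$-th step. Apply the third standard fact in reverse time, conditionally on $V_b$, with
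$$\theta_s=\frac{\gamma}{\sqrt2\lambda}\big(m(s,V_s)-e^{s_i-s}m(s_i,V_{s_i})\big).$$
The drift and diffusion coefficients of $e^sm=e^sV_s-e^s\varepsilon$ are $e^s$ times moment polynomials. Hence $\|\theta_s\|_k\le C\bar h^{1/2}$.

Under the exact process, the path log-likelihood $\mathcal L$ therefore has mean at most $C\bar h$ and bounded $L^2$ norm. By data processing, $D_{\rm KL}(\mathbb P\|\mathbb Q)\le C\bar h$. Also $\mathbb E[e^{-\mathcal L}\mid V_a]\le q/\pi_a$, so Jensen's inequality gives $\log(\pi_a/q)\le\mathbb E[\mathcal L\mid V_a]$. This proves the second part of (10).

Squared Hellinger distance is bounded by KL divergence and by twice the total variation. By the triangle inequality through $\mathbb Q$, the Hellinger distance between $\mathbb P$ and $\widetilde{\mathbb P}$ is $O(\bar h^{1/2})$. By Cauchy–Schwarz, every function $\Psi$ of the path satisfies
$$|\widetilde{\mathbb E}\Psi-\mathbb E_{\mathbb P}\Psi|\le C\bar h^{1/2}\big(\|\Psi\|_{L^2(\widetilde{\mathbb P})}+\|\Psi\|_{L^2(\mathbb P)}\big).$$
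Take $\Psi=L\mathbf 1_{\mathcal G}\,\varphi(y_0)$ with $\varphi=\widetilde F+F$. Lemma A.2 gives $\|\bar L\|_{L^k(\mathbb P)}\le CS$. Together with (9), this makes both norms $O(S^2)$.

By definition, $\widetilde{\mathbb E}\Psi=\mathbb E[\widetilde F\varphi]$. Under $\mathbb P$, removing the indicator costs $O(S^3)$, and replacing each $\rho_i$ by $\gamma^2h_i^2G/2$ costs $O(\bar hS^2)$. So $\mathbb E_{\mathbb P}\Psi=\mathbb E[F\varphi]+O(\bar hS^2)$. Since $(\widetilde F-F)\varphi=\widetilde F^2-F^2$, (10) follows.

**Step 3: passing to KL.** Let $u=q/\pi_a-1$ and $\psi(u)=u-\log(1+u)$, so that $\mathcal E=\mathbb E_{\pi_a}\psi(u)$. Put
$$u_1=\widetilde{\mathbb E}[(e^{-L}-1)\mathbf 1_{\mathcal G}\mid y_0]\in[e^{-1}-1,\,e-1].$$
By (8) and (9), $\mathbb E|u-u_1|\le CS^6$.

On $\{u\ge-3/4\}$ we have $|\psi(u)-\psi(u_1)|\le3|u-u_1|$. On the complement $|u-u_1|>1/10$, so the complement has probability $O(S^6)$. There $\psi(u_1)$ is bounded and $0\le\psi(u)\le\log(\pi_a/q)$. By (10) and Cauchy–Schwarz, it contributes $O(S^3)$.

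Finally, $\psi(u_1)=u_1^2/2+O(|u_1|^3)$, while (9) gives $\|u_1\|_3\le CS$ and $\|u_1+\widetilde F\|_2\le CS^2$. Thus $\mathcal E=\frac12\mathbb E\widetilde F^2+O(S^3)$. With (10) and $S\le\Lambda\bar h$, this proves Theorem 3.3. $\square$

### A.3 Cancellation Is Impossible

We will find a unit vector $v$ and constants $r_1,c>0$ with the following property. For every schedule there is $r\in[0,r_1]$ such that
$$1-\widetilde{\mathbb E}[e^{-L}\mid y_0]\ge cS\qquad\text{whenever }|y_0-rv|\le1. \tag{11}$$
The density $\pi_a$ is bounded below on compact sets. So (8) and (11) bound the total variation between $q$ and $\pi_a$ below by a constant times $S$. Pinsker's inequality then gives Theorem 3.4.

**Trajectories in the tail.** Let $A^0_s=\Sigma(\Sigma+e^{2s}I)^{-1}$. Given $X'$ and $Y_s=y$, the noise $Z$ is Gaussian with mean $(I-A_s^0)(y-e^{-s}X')$ and covariance $A^0_s$. Therefore, uniformly in $y$,
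$$\varepsilon=(I-A^0_s)y+O(1),\qquad m=A_s^0y+O(1).$$
Also, $w$ is the sum of a $\mathcal N(0,A_s^0)$ vector and an independent bounded vector, so $\operatorname{tr}A\le C$.

Under $\widetilde{\mathbb P}$, the sequence $y_0,y_1,\dots$ is a Markov chain. Given $y_{i-1}$, the point $T_i(y_i)$ has the posterior law of the input to the noising in (7), under the prior $\pi_{s'}$ with $s'=s_i-\gamma h_i$. Conditionally on $X'$ as well, this law is Gaussian. Its covariance is deterministic and at most $(e^{2\lambda^2h_i}-1)I$, and its mean is
$$e^{-s'}X'+e^{-\lambda^2h_i}(I+e^{-2s'}\Sigma)(I+e^{-2s_{i-1}}\Sigma)^{-1}(y_{i-1}-e^{-s_{i-1}}X').$$
Since $T_i(y)=(I+\kappa_iA^0_{s_i})y+O(h_i)$, we can realize the chain as
$$y_i=B_iy_{i-1}+O(h_i)+\zeta_i .$$
Here the $\zeta_i$ are independent centered Gaussians with covariance $O(h_i)$. Each $B_i$ is a deterministic function of $\Sigma$ with spectrum in $[e^{-Ch_i},e^{Ch_i}]$.

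If $v$ is a unit eigenvector of $\Sigma$ and $|y_0-rv|\le1$, it follows that
$$y_i=\chi_i\,rv+\xi_i,\qquad\chi_i\in[1/C,C],$$
where $\chi_i$ is deterministic and does not depend on $r$. By Doob's inequality, every exponential moment of $\Xi=\max_i|\xi_i|$ is bounded, uniformly in $r$, $y_0$ and the schedule.

**Splitting the defect.** Write $\rho=\rho^+-\rho^-$, where
$$\rho^+=\log\langle e^{U-\langle U\rangle}\rangle\ge0,\qquad0\le\rho^-=(\kappa+\kappa^2/2)\operatorname{tr}A-\log\det(I+\kappa A)\le C\kappa^2\operatorname{tr}A .$$
Correspondingly $L=L^+-L^-$, with $L^-\le CS\le C$.

**The case $\Sigma\neq0$.** Choose $v$ with a positive eigenvalue. The law of $w-\kappa v$ has relative entropy at most $C\kappa^2$ with respect to the law of $w$. This shift changes the mean of $U$ by $\kappa^2\varepsilon\cdot v-(\kappa+\kappa^2/2)\kappa^2$. The Gibbs variational inequality gives $\rho^+\ge\kappa^2(\varepsilon\cdot v-C)$.

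Along the chain, $\varepsilon\cdot v\ge cr-C(1+\Xi)$. For large $r$ we thus have $L\ge S$ on $\{\Xi\le\sqrt r\}$. The complement has conditional probability at most some $\epsilon_r$ tending to $0$. Hence
$$1-\widetilde{\mathbb E}[e^{-L}\mid y_0]\ge(1-\epsilon_r)(1-e^{-S})-\epsilon_r(e^{CS}-1).$$
Since $S\le\Lambda^2$, a fixed large $r$ gives (11).

**The case $\Sigma=0$.** Let $x^*$ be a point of largest norm in the support, and let $v=x^*/|x^*|$. From $|X|\le|x^*|$ we get
$$|x^*-X|^2\le2|x^*|\;v\cdot(x^*-X). \tag{12}$$
Let $\nu_u\propto e^{u\,v\cdot x}p_{\rm data}$ and $M(u)=\mathbb E_{\nu_u}[v\cdot(x^*-X)]$. Then $-M'(u)=\operatorname{Var}_{\nu_u}(v\cdot X)$. The function $M$ is positive because $X$ is nonconstant. It decreases to $0$ because $x^*$ is in the support.

Put $\omega_i=\chi_i/t_i\in[1/C,C]$. The posterior of $X$ at $(s_i,y_i)$ has density between $e^{-C(1+\Xi)}$ and $e^{C(1+\Xi)}$ relative to $\nu_{\omega_ir}$. Such a comparison persists when both measures are tilted by the same factor, and it carries over to variances. By (12),
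$$\operatorname{tr}A(s_i,y_i)\le e^{C(1+\Xi)}M(\omega_ir). \tag{13}$$

Choose $C_0$ so that $\{\Xi\le C_0\}$ always has conditional probability at least $1/2$. On this event write $U-\langle U\rangle=U_1+U_2$, with
$$U_1=\kappa_i\omega_ir\;v\cdot(X-\langle X\rangle),\qquad U_2=-\kappa_i(\xi_i-m)\cdot w-(\kappa_i+\kappa_i^2/2)(|w|^2-\operatorname{tr}A).$$
The variable $U_2$ is centered and bounded, and $\langle U_2^2\rangle\le C\kappa_i^2\operatorname{tr}A$. By Cauchy–Schwarz,
$$\rho_i^+\ge2\log\langle e^{U_1/2}\rangle-\log\langle e^{-U_2}\rangle\ge2\log\langle e^{U_1/2}\rangle-C\kappa_i^2\operatorname{tr}A .$$
Define
$$P(r)=r^2\sum_ih_i^2\int_0^1(1-\tau)\,(-M')\big(\omega_ir(1+\tau\kappa_i/2)\big)\,d\tau,\qquad N(r)=\sum_ih_i^2M(\omega_ir).$$
Apply Taylor's formula with integral remainder to $\tau\mapsto\log\langle e^{\tau U_1/2}\rangle$. With the variance comparison and (13), it gives $L^+\ge cP(r)-CN(r)$ on $\{\Xi\le C_0\}$.

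Everywhere, (13) gives $L^-\le e^{C(1+\Xi)}N(r)$. Since $L^-$ is bounded, we also have $1-e^{-L}\ge\frac12\min(L^+,1)-CL^-$. Taking conditional expectations,
$$1-\widetilde{\mathbb E}[e^{-L}\mid y_0]\ge c_1\min(P(r),1)-C_1N(r), \tag{14}$$
with constants that do not depend on $r$.

We now average over $r$. For $r_0>0$ let $I_i=\int_1^2M(\omega_ir_0u)\,du$. Then
$$\int_{r_0}^\infty P(r)\frac{dr}{r^2}=\sum_ih_i^2\int_0^1(1-\tau)\frac{M(\omega_ir_0(1+\tau\kappa_i/2))}{\omega_i(1+\tau\kappa_i/2)}\,d\tau\ge c_2\sum_ih_i^2I_i. \tag{15}$$
For the inequality, restrict to $\tau\le e^{-\gamma\Lambda}/2$, substitute $u=1+2e^{\gamma\Lambda}\tau\ge1+\tau\kappa_i/2$, and use that $M$ decreases. The constant $c_2$ does not depend on $r_0$. Monotonicity also gives
$$\int_{r_0}^\infty N(r)\frac{dr}{r^2}\le\frac2{r_0}\sum_ih_i^2I_i .$$

Fix $r_0\ge4C_1/(c_1c_2)$ so large that $C_1N\le c_1/2$ on $[r_0,\infty)$ for all schedules. Since $I_i\ge M(Cr_0)>0$, there is $c_3>0$ with
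$$\int_{r_0}^\infty(c_1P-C_1N)\frac{dr}{r^2}\ge c_3S .$$
By the equality in (15), the part of this integral beyond $r_1$ is at most $CS\,M(r_1/C)$. Fix $r_1$ so that this is at most $c_3S/2$. Then some $r\in[r_0,r_1]$ has $c_1P(r)-C_1N(r)\ge cS$.

If $P(r)\le1$, then (14) gives (11). Otherwise the right side of (14) is at least $c_1/2\ge c_1S/(2\Lambda^2)$, and (11) holds again. $\square$

### A.4 Deriving the Optimal Schedule

**Duality.** Let the data be arbitrary. Consider the convex set
$$\mathcal C=\Big\{\int_a^b\eta(s)H_s\,ds\ :\ \eta\text{ continuous and positive},\ \int_a^b\frac{ds}{\eta}\le1\Big\},$$
and let $F^*$ be the point of least norm in its closure. If $f$ is feasible in (3), Cauchy–Schwarz gives $\int\eta g_f\ge(\int\sqrt{g_f})^2$. Hence
$$\|F^*\|_2\ge\mathbb E[fF^*]\ge\Big(\int\sqrt{g_f}\Big)^2. \tag{16}$$
If $F^*=0$, then $\ell=0$.

Otherwise put $f^*=F^*/\|F^*\|_2$ and $g=g_{f^*}$. The projection theorem gives $\int\eta g\ge\|F^*\|_2$ for every allowed $\eta$. Any nonnegative continuous function may be added to $\eta$, so $g\ge0$. Take $\eta=(g+\epsilon)^{-1/2}\int\sqrt{g+\epsilon}$ and let $\epsilon\to0$. This yields $\|F^*\|_2\le(\int\sqrt g)^2\le\ell^2$.

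In both cases $\|F^*\|_2=\ell^2$. If $\ell>0$, then $f^*$ is a maximizer, and equality in (16) shows that it is the only one.

**Proof of Theorem 3.2.** If $S=O(1/n)$, then $\bar h\to0$, and Theorem 3.3 gives
$$n^2\mathcal E=\frac18\Big\|\int H_s\,d\mu_n(s)\Big\|_2^2+o(1),\qquad\mu_n=n\sum_ih_i^2\delta_{s_i}. \tag{17}$$
The squared norm equals $\iint K\,d\mu_n\,d\mu_n$, so it is continuous under weak convergence of measures.

For continuous positive $\eta$ with $\int1/\eta=1$, define a schedule by $\int_a^{s_i}1/\eta=i/n$. Then $\mu_n\to\eta\,ds$ weakly, so
$$nS\to\int\eta,\qquad n^2\mathcal E\to\frac18\Big\|\int\eta H_s\,ds\Big\|_2^2. \tag{18}$$
Scaling an allowed $\eta$ down until $\int1/\eta=1$ cannot increase the norm. The limit in (18) can therefore be brought arbitrarily close to $\ell^4/8$.

For the lower bound we may assume $\ell>0$. Let $\Delta_i=h_i\sqrt{g(s_i)}$, with average $\bar\Delta$. Pairing with $f^*$ gives
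$$\Big\|\int H_s\,d\mu_n\Big\|_2\ge n\sum_i\Delta_i^2=\Big(\sum_i\Delta_i\Big)^2+n\sum_i(\Delta_i-\bar\Delta)^2. \tag{19}$$
The Riemann sum $\sum_i\Delta_i$ tends to $\ell$, and (17) finishes the proof. $\square$

**Proof of Theorem 3.1.** The schedule $h_i=\Lambda/n$ has $\mathcal E=O(n^{-2})$. By Theorem 3.4, every sequence with $\mathcal E=O(n^{-2})$ has $S=O(1/n)$. So (i) follows from Theorem 3.2. Since $n^2\mathcal E\ge c_0\Lambda^4$ always, we have $\ell>0$.

For a sequence as in (ii), the last term of (19) tends to zero, and hence so does $\sum_i|\Delta_i-\bar\Delta|$. The partial sums of the $\Delta_i$ approximate $\alpha(s_i)$ uniformly. This proves (ii).

For (iii), combine (18) with Theorem 3.4. By scaling and weak approximation, every finite measure $\mu\ge0$ on $[a,b]$ satisfies
$$\Big\|\int H_s\,d\mu\Big\|_2^2\ge8c_0\,\mu([a,b])^2. \tag{20}$$
Choose $\eta_k$ with $\int1/\eta_k=1$ and $\int\eta_kH_s\,ds\to F^*$. By (20), the masses $\int\eta_k$ are bounded. Along a subsequence, $\eta_k\,ds$ converges weakly to a finite measure $\mu$, and $\int H_s\,d\mu=F^*=\ell^2f^*$. Moreover
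$$\int\big(\sqrt{\eta_kg}-\ell/\sqrt{\eta_k}\big)^2=\int\eta_kg-\ell^2\longrightarrow0 .$$
By Cauchy–Schwarz and the bound on the masses, $\eta_k\sqrt g\to\ell$ in $L^1$. Therefore $\sqrt g\,d\mu=\ell\,ds$. So $g>0$ almost everywhere, and $g^{-1/2}$ is integrable.

The function $g$ is smooth and nonnegative. An interior zero $s_*$ would give $g(s)\le C(s-s_*)^2$, contradicting this integrability. Thus $g>0$ on $(a,b)$, and
$$\mu=\ell g^{-1/2}\,ds+\beta_a\delta_a+\beta_b\delta_b,\qquad\beta_ag(a)=\beta_bg(b)=0 .$$
This proves (4).

Now take the schedules in (iii). The clock is continuous and strictly increasing, so $\bar h\to0$. Every unreserved step has $\alpha$-length $(\ell+o(1))/n$. By Cauchy–Schwarz, such a step satisfies
$$nh_i^2\le(\ell+o(1))\int_{s_{i-1}}^{s_i}g^{-1/2}\,ds .$$
The ratio of the two sides tends to $1$ uniformly on compact subsets of $(a,b)$, and the inequality controls the mass near the endpoints. The reserved steps contribute masses $\beta_a$ and $\beta_b$ at points tending to $a$ and $b$. Hence $\mu_n\to\mu$ weakly and $nS$ is bounded. By (17), $n^2\mathcal E\to\ell^4/8$. $\square$

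**Proof of Corollary 3.5.** By (20) and Theorems 3.3 and 3.4, both $\mathcal J$ and $\mathcal E$ lie between $c_0S^2$ and $CS^2$. Comparison with $h_i=\Lambda/n$ shows that both minimizations may be restricted to schedules with $S\le C/n$. These have $\bar h\le Cn^{-1/2}$. On this set, Theorem 3.3 gives $\mathcal E/\mathcal J=1+O(n^{-1/4})$ uniformly, and $1+O(n^{-1/2})$ when $\lambda=0$. $\square$
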